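# Action Persistence by Telescoping: Short Proofs of the Performance Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating each action for $k$ steps restricts what an agent can achieve, but it can make learning easier. Metelli et al. (2020) quantified the first effect with an $L_p$ bound on the performance loss, and the second with an error propagation bound for Persistent Fitted Q-Iteration (PFQI). We prove the performance loss bound, with the same hypotheses and constant, by one telescoping sum and Jensen's inequality. The original proof needs four auxiliary results, three inductions and an operator inversion. Our approach also shortens the proof of the Lipschitz version, with a smaller constant, and the proof of the PFQI bound, in whose statement one misprinted index has to be corrected.

## 1. Introduction

A reinforcement learning agent can lower its control frequency by holding each action for $k$ steps. Metelli et al. (2020) call this *action persistence*. They split the suboptimality of a policy $\pi$ learned at persistence $k$ into two parts:

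$$\|Q^*-Q_k^{\pi}\|_{p,\rho}\le \|Q^*-Q^*_k\|_{p,\rho}+\|Q_k^*-Q_k^{\pi}\|_{p,\rho}.$$

Their Theorem 4.1, which we take as the main theorem, bounds the change in value caused by persisting any stationary policy, and so controls the first part. Their Theorem 4.2 specializes it to Lipschitz problems. Their Theorem 5.1 controls the second part when $\pi$ is learned by PFQI.

The original proofs work with blocks of $k$ steps. They solve a recursion over blocks and separately expand each block into single steps. The final bounds, however, involve only single-step quantities. This raises a question: *are the blocks needed?*

We show that they can be avoided by following the return of the persistent agent from every time step, including those in the middle of a repetition. These returns satisfy a one-step recursion, to which a standard telescoping identity applies (Section 3). They are also exactly the test functions in the main theorem, which then follows in a few lines, together with its Lipschitz version (Section 4). The PFQI iterates, read backwards, satisfy a recursion of the same form up to the approximation errors, and this gives the error propagation bound (Section 5). Section 6 credits the ideas we use, and Section 7 compares the proofs. All proofs are in Appendix A, and none relies on a result of Metelli et al. We keep their theorem numbers.

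## 2. Preliminaries

This section fixes the notation and the standard facts used later.

**Mathematical Background.** A Markov kernel $M$ acts on functions as $Mf$ and on measures as $\rho M$. We write $\rho f=\int f\,d\rho$ and $\|f\|_{p,\rho}^p=\rho|f|^p$. Empty products of kernels are the identity.

Let $M_i$ be countably many Markov kernels, let $e_i\ge0$ be measurable functions, and let $w_i\ge 0$ have sum $W\in(0,\infty)$. For $p\ge1$, Jensen's inequality for the probability measure $(w_i/W)M_i(dy|x)$ on pairs $(i,y)$, integrated over $x\sim\rho$, gives

$$|u|\le\sum_i w_iM_ie_i\quad\Longrightarrow\quad \|u\|_{p,\rho}^p\le W^p\sum_i\frac{w_i}{W}\,\rho M_i(e_i^p).\tag{1}$$

**Markov Decision Processes.** An MDP has measurable state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $P$, an expected reward $r$ with $|r|\le R_{\max}$, and a discount factor $\gamma<1$. We take $\gamma>0$, since every loss below vanishes when $\gamma=0$. Let $\mathcal X=\mathcal S\times\mathcal A$, and let $\Pi$ be the set of stationary Markov policies. Two kernels on $\mathcal X$ describe drawing a new action from $\pi\in\Pi$ and keeping the old action:

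$$P^\pi f(s,a)=\iint P(ds'|s,a)\,\pi(da'|s')f(s',a'),\qquad P^\delta f(s,a)=\int P(ds'|s,a)f(s',a).$$

The Bellman operators are $T^\pi f=r+\gamma P^\pi f$, $\;T^\delta f=r+\gamma P^\delta f$ and $T^*f=r+\gamma P\max_a f(\cdot,a)$. The Q-function of $\pi$ is $Q^\pi=\sum_{t\ge0}(\gamma P^\pi)^tr$.

**Action Persistence.** Put $r_k=\sum_{i<k}(\gamma P^\delta)^ir$, $\;P_k^\pi=(P^\delta)^{k-1}P^\pi$ and $T_k^\pi f=r_k+\gamma^kP_k^\pi f$. The $k$-persistent Q-function $Q_k^\pi$ is the unique bounded fixed point of the monotone contraction $T_k^\pi$, and $Q_k^*=\sup_{\pi\in\Pi}Q_k^\pi$.

When $\mathcal A$ is finite, we use the usual optimality theorem for discounted MDPs (Bertsekas & Shreve, 1978). It states that $T_k^\pi Q_k^*\le Q_k^*$ for every $\pi\in\Pi$, and that any policy $\pi_k^*$ greedy for $Q_k^*$ satisfies $Q_k^{\pi_k^*}=Q_k^*$.

**Lipschitz MDPs.** For Theorem 4.2 only, the spaces carry metrics with $d_{\mathcal A}\le d_{\mathcal X}\le d_{\mathcal S}+d_{\mathcal A}$. The usual product metrics satisfy this, and the original proof uses it implicitly. We write $\|f\|_L$ for the Lipschitz seminorm and $\mathcal W_1(\mu,\mu')=\sup_{\|f\|_L\le1}|\mu f-\mu'f|$ for the Kantorovich distance.

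**Assumption 2.1** (Lipschitz MDP, Lipschitz policy, time-Lipschitz dynamics). *We have $\|r\|_L\le L_r$ and, for all $x=(s,a)$ and $\bar x=(\bar s,\bar a)$,*

$$\begin{aligned}
\mathcal W_1(P(\cdot|x),P(\cdot|\bar x))&\le L_P\,d_{\mathcal X}(x,\bar x),\\
\mathcal W_1(\pi(\cdot|s),\pi(\cdot|\bar s))&\le L_\pi\, d_{\mathcal S}(s,\bar s),\\
\mathcal W_1(P(\cdot|x),\delta_s)&\le L_T.
\end{aligned}$$

## 3. Persisting Actions One Step at a Time

A *schedule* is a sequence $K=(K_t)_{t\ge1}$ of Markov kernels on $\mathcal X$. We abbreviate $K_{1:t}=K_1\cdots K_t$. The *return from time $t$* is

$$G_t^K=\sum_{n\ge0}\gamma^nK_{t+1}\cdots K_{t+n}\,r.$$

It is bounded by $R_{\max}/(1-\gamma)$, and splitting off the first term gives

$$G_{t-1}^K=r+\gamma K_tG_t^K.\tag{2}$$

We call $K$ *persistent* if $K_t=P^\delta$ whenever $k\nmid t$, while at each multiple $t$ of $k$ it *plays* some policy $\pi\in\Pi$, meaning $K_t=P^{\pi}$. The policy may depend on $t$. At such a time, splitting off $k$ terms gives

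$$G_{t-k}^K=T_k^{\pi}G_t^K.\tag{3}$$

If the same $\pi$ is always played, we speak of *the persistent schedule of $\pi$*. Its returns are $k$-periodic in $t$, so by (3) they equal $Q_k^\pi$ at the multiples of $k$.

Our one lemma is a known value difference identity (see Section 6).

**Lemma 3.1** (Telescoping). *For every schedule $K$ and all bounded measurable $f_0,\dots,f_n$,*

$$G_0^K-f_0=\sum_{t=1}^n\gamma^{t-1}K_{1:t-1}\big(r+\gamma K_tf_t-f_{t-1}\big)+\gamma^nK_{1:n}\big(G_n^K-f_n\big).$$

We call $r+\gamma K_tf_t-f_{t-1}$ the *residual* at time $t$. It measures how far the sequence $(f_t)$ is from satisfying (2).

## 4. Bounding the Performance Loss

In this section, we compare $Q^\pi$ with $Q_k^\pi$. They coincide for $k=1$, so let $k\ge2$. Following Metelli et al., define

$$\mathcal Q_k=\big\{(T^\delta)^{k-2-l}T^\pi Q_k^\pi:\ 0\le l\le k-2\big\},\qquad d^\pi_{\mathcal Q_k}=\max_{f\in\mathcal Q_k}\big|(P^\pi-P^\delta)f\big|.$$

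For a probability measure $\rho$ on $\mathcal X$, define also

$$Z_k=\sum_{t\ge1,\ k\nmid t}\gamma^t=\frac1{1-\gamma}-\frac1{1-\gamma^k},\qquad \eta_k^{\rho,\pi}=\frac1{Z_k}\sum_{t\ge1,\ k\nmid t}\gamma^t\rho(P^\pi)^{t-1}.$$

**Theorem 4.1** (Metelli et al., 2020). *For every MDP, every $\pi\in\Pi$, every $\rho$ and every $p\ge1$,*

$$\|Q^\pi-Q_k^\pi\|_{p,\rho}\le\frac{\gamma(1-\gamma^{k-1})}{(1-\gamma)(1-\gamma^k)}\,\big\|d^\pi_{\mathcal Q_k}\big\|_{p,\eta_k^{\rho,\pi}}.$$

Each object in this statement has a direct meaning in terms of Section 3. The ordinary and the persistent agent use different kernels only at the times $t$ with $k\nmid t$. The constant is $Z_k$, the total discount of those times. The set $\mathcal Q_k$ consists of the persistent agent's returns from those times. The measure $\eta_k^{\rho,\pi}$ records where the ordinary agent is just before them.

The same reading of $\mathcal Q_k$ handles the Lipschitz case. Let

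$$L=\max\{L_P+1,\ L_P(1+L_\pi)\},\qquad \sigma_p^p=\sup_s\iint d_{\mathcal A}(a,a')^p\,\pi(da|s)\pi(da'|s).$$

**Theorem 4.2.** *Suppose that Assumption 2.1 holds, that $\gamma L<1$, and that $\rho(ds,da)=\rho_{\mathcal S}(ds)\pi(da|s)$. Then*

$$\big\|d^\pi_{\mathcal Q_k}\big\|_{p,\eta_k^{\rho,\pi}}\le\frac{L_r}{1-\gamma L}\,\big(L_\pi L_T+\sigma_p\big).$$

The original theorem has $(L_\pi+1)L_T$ in place of $L_\pi L_T$. The saving arises because $P^\pi$ and $P^\delta$ give the next state the same law, so only the actions need to be compared.

## 5. Error Propagation in Persistent Fitted Q-Iteration

In this section, $\mathcal A$ is finite, $k\ge1$, and $J=Nk$ for an integer $N\ge1$. PFQI produces functions $Q^{(0)},\dots,Q^{(J)}$ with greedy policies $\pi^{(j)}$. Its approximation errors are

$$\epsilon^{(j)}=\begin{cases}T^*Q^{(j)}-Q^{(j+1)}&\text{if }k\mid j,\\ T^\delta Q^{(j)}-Q^{(j+1)}&\text{otherwise.}\end{cases}$$

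**Concentrability.** Fix probability measures $\rho,\nu$ on $\mathcal X$, and parameters $p\ge1$, $q\in[1,\infty]$ and $\theta\in[0,1]$. (Metelli et al. write $r$ for $\theta$.) Let $c(\mu)=\|d\mu/d\nu\|_{q/(q-1),\nu}$, with $c(\mu)=\infty$ unless $\mu\ll\nu$. Given policies $\pi_1,\dots,\pi_N$, an integer $m\ge0$, and $j=hk+l<J$ with $0\le l<k$, put

$$\begin{aligned}
\mu_{m,j}&=\rho\,(P_k^{\pi_N})^m\,(P_k^{\pi_k^*})^{N-h}\,(P^\delta)^{k-1-l},\\
\hat\mu_{m,j}&=\rho\,(P_k^{\pi_N})^{m}\,P_k^{\pi_N}P_k^{\pi_{N-1}}\cdots P_k^{\pi_{h+1}}\,(P^\delta)^{k-1-l}.
\end{aligned}\tag{4}$$

The numbers $c(\mu_{m,j})$ and $c(\hat\mu_{m,j})$ are the coefficients $c_{\mathrm{VI}_1}$ and $c_{\mathrm{VI}_2}$ of Metelli et al. Set

$$\alpha_j=\frac{(1-\gamma)\gamma^{J-1-j}}{1-\gamma^{J+1}},\qquad c_j=\frac{1-\gamma^k}{2}\sum_{m\ge0}\gamma^{km}\big(c(\mu_{m,j})+c(\hat\mu_{m,j})\big),$$

$$C=\sup_{\pi_1,\dots,\pi_N}\ \sum_{j<J}\alpha_j^{2(1-\theta)}c_j^2,\qquad \mathcal E=\sum_{j<J}\alpha_j^{2\theta}\|\epsilon^{(j)}\|_{pq,\nu}^{2p}.$$

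**Theorem 5.1** (Metelli et al., 2020). *For any measurable $Q^{(0)},\dots,Q^{(J)}$ bounded by $R_{\max}/(1-\gamma)$,*

$$\big\|Q_k^*-Q_k^{\pi^{(J)}}\big\|_{p,\rho}\le\frac{2\gamma^k}{(1-\gamma)(1-\gamma^k)}\left[\frac{2}{1-\gamma}\gamma^{J/p}R_{\max}+C^{\frac1{2p}}\mathcal E^{\frac1{2p}}\right],$$

*where the right side is read as $+\infty$ if $C=\infty$.*

The list $\pi_{h+1},\dots,\pi_N$ in (4) has $N-h$ members, whereas the printed definition of $C$ has $h$. This is an indexing slip: the original derivation has $N-h$ members until its change of summation index. Appendix B shows that the inequality is false with the printed index, so the correction is necessary.

## 6. Related Works

This section identifies the closest earlier arguments and the origin of our tools.

**Action Repetition.** The theorems above are due to Metelli et al. (2020), apart from the smaller constant in Theorem 4.2. We know of no other proof of them in this generality. Kalyanakrishnan et al. (2021) obtain the same dependence on $k$ by two inductions. Their bound concerns optimal values of finite MDPs in the supremum norm and uses a different discrepancy, the price of inertia. Lee et al. (2020) model persistence by periodic non-stationary policies, and Sabbioni et al. (2023) index Q-functions by the length of the repetition. Both are close to the viewpoint of Section 3, which they use to design algorithms.

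**Value Difference Identities.** Lemma 3.1 is not new. It is a discounted form of the extended value difference lemma (Cai et al., 2020; Shani et al., 2020), which generalizes the performance difference lemma of Kakade & Langford (2002). Xie & Jiang (2020) use the stationary version in batch RL. For delayed MDPs, Liotet et al. (2022) combine a performance difference lemma with time-Lipschitz dynamics, and observe that only continuity in the action is needed. The second step of our proof of Theorem 4.2 uses the same observation. Lipschitz estimates of the kind in its first step go back to Rachelson & Lagoudakis (2010), and the two one-step estimates also appear in Metelli et al.

**Error Propagation.** Bounding the error of the last iterate along optimal and greedy paths is the method of Munos (2007). The expected concentrability coefficients and the final Cauchy–Schwarz step come from Farahmand et al. (2010). Playing the greedy policies in reverse order appears in Scherrer & Lesner (2012). For $k=1$, our proof of Theorem 5.1 is a rearrangement of this classical argument. The simplification is that general $k$ requires no additional recursion.

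## 7. Discussion and Conclusions

The functions in $\mathcal Q_k$ arise in the original analysis from expanding a difference of operator powers. Recognizing them as returns makes that expansion unnecessary. The table lists the steps of each proof, leaving out the closing norm inequalities, which the two versions share.

| Result | Metelli et al. (2020) | This paper |
|---|---|---|
| Theorem 4.1 | Operator factorization and three lemmas, using three inductions, an operator inversion and a reindexed double series | One telescoping sum |
| Theorem 4.2 | One-step Lipschitz estimates, two nested recurrences and their limit, and a three-term splitting of a Kantorovich distance | One-step Lipschitz estimates, a geometric series, and a comparison of two actions at one state |
| Theorem 5.1 | Two block recursions, a recursion within blocks, a merged double sum, and the greedy-policy inequality | The same telescoping sum for two schedules, and the greedy-policy inequality |

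## A. Proofs and Derivations

### A.1. Proofs of Section 3

**Proof of Lemma 3.1.** Let $u_t=\gamma^tK_{1:t}(G_t^K-f_t)$. By (2), the $t$-th summand equals $u_{t-1}-u_t$. The right side is therefore $(u_0-u_n)+u_n=u_0$. ∎

### A.2. Proofs of Section 4

**Proof of Theorem 4.1.** Let $f_t$ be the return from time $t$ of the persistent schedule of $\pi$. By (2),

$$f_{t-1}=T^\pi f_t\quad\text{if }k\mid t,\qquad f_{t-1}=T^\delta f_t\quad\text{if }k\nmid t.$$

We have $f_t=Q_k^\pi$ at the multiples of $k$. Stepping back from the next multiple shows that every other $f_t$ belongs to $\mathcal Q_k$.

Apply Lemma 3.1 to these functions and the constant schedule $K_t=P^\pi$, whose return is $Q^\pi$. The residual $T^\pi f_t-f_{t-1}$ is $0$ if $k\mid t$, and is $\gamma(P^\pi-P^\delta)f_t$ otherwise. The remainder is uniformly $O(\gamma^n)$, so letting $n\to\infty$ gives

$$|Q^\pi-Q_k^\pi|=\Big|\sum_{k\nmid t}\gamma^t(P^\pi)^{t-1}(P^\pi-P^\delta)f_t\Big|\le\sum_{k\nmid t}\gamma^t(P^\pi)^{t-1}d^\pi_{\mathcal Q_k}.$$

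Inequality (1), with $W=Z_k$, is now the claim. ∎

**Proof of Theorem 4.2.** We may assume $\sigma_p<\infty$.

*Step 1: returns are Lipschitz.* Let $f$ be bounded with $\|f\|_L\le1$. Changing first the integrand and then the measure shows that $s\mapsto\int\pi(da|s)f(s,a)$ is $(1+L_\pi)$-Lipschitz. Hence $\|P^\pi f\|_L\le L_P(1+L_\pi)$. The same two changes in $\int P(ds'|s,a)f(s',a)$ give $\|P^\delta f\|_L\le1+L_P$.

Thus each kernel multiplies the Lipschitz seminorm by at most $L$. Every $f\in\mathcal Q_k$ is one of the returns $f_1,\dots,f_{k-1}$ above, so its defining series gives

$$\|f\|_L\le\sum_{n\ge0}(\gamma L)^nL_r=\frac{L_r}{1-\gamma L}=:\Lambda.$$

*Step 2: compare the actions.* Let $g(s,a)=\int d_{\mathcal A}(a,a')\,\pi(da'|s)$. Since $d_{\mathcal A}(a,\cdot)$ is $1$-Lipschitz, $g(\cdot,a)$ is $L_\pi$-Lipschitz. For $f\in\mathcal Q_k$,

$$\begin{aligned}
|(P^\pi-P^\delta)f(s,a)|&\le\iint P(ds'|s,a)\,\pi(da'|s')\,|f(s',a')-f(s',a)|\\
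&\le\Lambda\int P(ds'|s,a)\,g(s',a)\ \le\ \Lambda\big(g(s,a)+L_\pi L_T\big),
\end{aligned}$$

where the last step uses $\mathcal W_1(P(\cdot|s,a),\delta_s)\le L_T$.

Under every $\rho(P^\pi)^t$ with $t\ge0$, the action given the state has law $\pi$. The same is then true under $\eta_k^{\rho,\pi}$, so Jensen's inequality gives $\|g\|_{p,\eta_k^{\rho,\pi}}\le\sigma_p$. Minkowski's inequality finishes the proof. ∎

### A.3. Proofs of Section 5

**Proof of Theorem 5.1.** Assume $C<\infty$, and write $\pi=\pi^{(J)}$ and $B=2R_{\max}/(1-\gamma)$. Put $e_t=|\epsilon^{(J-1-t)}|$ for $0\le t<J$, and $e_J=B$.

*Step 1: telescope the reversed iterates.* Let $f_t=Q^{(J-t)}$. Because $k\mid J$, the residual of any persistent schedule satisfies

$$r+\gamma K_tf_t-f_{t-1}\le\epsilon^{(J-t)}\qquad(1\le t\le J).$$

Equality holds if $k\nmid t$, and also if the schedule plays the greedy policy $\pi^{(J-t)}$ at time $t$.

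Let $K^*$ be the persistent schedule of $\pi_k^*$. Let $\hat K$ be the persistent schedule that plays $\pi^{(J-t)}$ at $t=k,2k,\dots,J$ and plays $\pi_k^*$ afterwards. Both have return $Q_k^*$ from time $J$, and $|Q_k^*-f_J|\le B$. Moreover $G_0^{K^*}=Q_k^*$, while $G_0^{\hat K}\le Q_k^*$ by (3) and the optimality theorem. Lemma 3.1, with the residual inequality for $K^*$ and the equality for $\hat K$, gives

$$Q_k^*-Q^{(J)}\le\sum_{t=0}^J\gamma^tK^*_{1:t}e_t,\qquad Q^{(J)}-Q_k^*\le\sum_{t=0}^J\gamma^t\hat K_{1:t}e_t.\tag{5}$$

*Step 2: pass to the greedy policy.* Let $\Delta=Q_k^*-Q_k^\pi\ge0$. Greediness gives $(P_k^{\pi_k^*}-P_k^\pi)Q^{(J)}\le0$. Subtracting the fixed point equations of $Q_k^*$ and $Q_k^\pi$, we obtain

$$\Delta-\gamma^kP_k^\pi\Delta=\gamma^k(P_k^{\pi_k^*}-P_k^\pi)Q_k^*\le\gamma^k(P_k^{\pi_k^*}-P_k^\pi)(Q_k^*-Q^{(J)}).$$

Insert (5), apply $(\gamma^kP_k^\pi)^m$, and sum over $m\ge0$. The left side telescopes, so

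$$\Delta\le\sum_{m\ge0}\sum_{t=0}^J\gamma^{k(m+1)+t}\,(P_k^\pi)^m\big(P_k^{\pi_k^*}K^*_{1:t}+P_k^\pi\hat K_{1:t}\big)e_t.\tag{6}$$

*Step 3: take norms.* The Markov kernels in (6) have total weight

$$W=\frac{2\gamma^k(1-\gamma^{J+1})}{(1-\gamma^k)(1-\gamma)}\le\frac{2\gamma^k}{(1-\gamma^k)(1-\gamma)}.$$

The terms with $t=J$ carry a fraction at most $\gamma^J$ of this weight.

For $t<J$, write $j=J-1-t=hk+l$, so that $t=(N-h-1)k+(k-1-l)$. The two kernels with index $(m,t)$ send $\rho$ to the measures $\mu_{m,j}$ and $\hat\mu_{m,j}$ of (4), with $\pi_i=\pi^{(ik)}$. Each has normalized weight $\frac{1-\gamma^k}{2}\gamma^{km}\alpha_j$.

Now use (1), then Hölder's inequality $\mu|\epsilon|^p\le c(\mu)\|\epsilon\|_{pq,\nu}^p$, then Cauchy–Schwarz:

$$W^{-p}\|\Delta\|_{p,\rho}^p\le\gamma^JB^p+\sum_{j<J}\alpha_jc_j\|\epsilon^{(j)}\|_{pq,\nu}^p\le\gamma^JB^p+C^{1/2}\mathcal E^{1/2}.$$

Taking $p$-th roots and using $(a+b)^{1/p}\le a^{1/p}+b^{1/p}$ proves the theorem. ∎

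## B. Details on the Concentrability Coefficient (Section 5)

This appendix is not used in the proofs. It shows that Theorem 5.1 fails if $\hat\mu_{m,j}$ is built from $h$ policies instead of $N-h$, whichever probability measure is assigned to the empty list.

Take $k=p=q=1$ and $\theta=0$. The states move deterministically as $x\to y\to z\to z$ under both actions $0$ and $1$. The reward is $-1$ at $(y,1)$ and $0$ elsewhere, so $Q^*=r$. Let $\rho=\delta_{(x,0)}$. Let $\nu$ give mass $\zeta\in(0,1/6]$ to $(y,1)$ and divide the rest equally among the other five pairs.

Choose $Q^{(j)}=r$ for $j<J$, and $Q^{(J)}=-r$. The last greedy policy plays $1$ at $y$, so the loss is $\gamma$. The only nonzero error is $\epsilon^{(J-1)}=2r$, so $\mathcal E^{1/2}=2\zeta$.

Every probability measure $\mu$ has $c(\mu)\le1/\zeta$, and $c(\mu)\le6$ if $\mu$ gives no mass to $(y,1)$. No $\mu_{m,j}$ gives mass to that pair. With the printed index, $\hat\mu_{m,j}$ involves $m+j$ transitions, so it is supported on state $z$ whenever $j\ge2$. Hence

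$$C^{1/2}\le\sup_{\pi_1,\dots,\pi_N}\sum_{j<J}\alpha_jc_j\le6+\frac{\alpha_0+\alpha_1}{\zeta}.$$

As $J\to\infty$, the right side of the theorem has limit superior at most $24\gamma\zeta/(1-\gamma)^2$. This is smaller than the loss $\gamma$ when $\zeta<(1-\gamma)^2/24$.
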